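# SMOOTHING CONVEX AND QUASICONVEX FUNCTIONS OVER REAL-ANALYTIC MANIFOLDS OF NONNEGATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $M$ be a complete noncompact real-analytic Riemannian manifold of nonnegative sectional curvature. We prove that $M$ has a real-analytic convex exhaustion function whose Hessian has everywhere the largest possible rank, the codimension of the soul. Every convex function on $M$ is a locally uniform limit of such functions. This solves the Greene–Wu smoothing problem, in the locally uniform sense, for these manifolds in every dimension. Continuous quasiconvex functions on $M$ can be smoothed in the same sense. If $M$ is also contractible, it has a strictly convex exhaustion and no closed geodesic.

**KEYWORDS:** Convex functions, Quasiconvex functions, Nonnegative curvature, Smooth approximation, Descent methods.

## 1 Introduction

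Let $M$ be a complete noncompact Riemannian manifold of dimension $n$ and nonnegative sectional curvature. Souza, Santos and Cruz Neto study a descent algorithm for

$$\min_{x\in M} f(x), \tag{1}$$

where $f$ is continuously differentiable and quasiconvex along all geodesics. Earlier results in this setting are due to Cruz Neto et al (1998) and Papa Quiroz et al (2008). We ask how large the class of such objectives is. The curvature hypothesis provides a convex exhaustion function, by Cheeger and Gromoll (1972), but that function is in general not differentiable.

Greene and Wu (1976, 1979) showed how to smooth strictly convex functions, and obtained a smooth strictly convex exhaustion when the curvature is positive everywhere. For a merely convex function their method gives only almost convex approximations; see Hu (2026) for a recent use. The remaining smoothing problem is recorded as open by Azagra and Ferrera (2006), who obtain $C^1$ approximations in nonpositive curvature and show that their construction fails on the sphere. Azagra (2013) makes their approximations uniform on Hadamard manifolds. Smith (1986) gave flat examples in which global approximation fails. These do not bear on locally uniform approximation on complete manifolds, which in the flat case follows by convolution.

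We solve the problem in nonnegative curvature when the metric is real-analytic. Let $m$ be the dimension of a soul. We prove that every convex exhaustion is a uniform limit of analytic convex exhaustions whose Hessian has rank $n-m$ everywhere, and that every convex function is a locally uniform limit of them. In particular, for analytic metrics of nonnegative curvature, a strictly convex exhaustion exists as soon as all curvatures are positive at one point, or just as soon as $M$ is contractible.

The proof uses the descent inequality of Souza et al. A short subgradient step for the Cheeger–Gromoll function brings a point closer to the set of minimizers, unless it is already near that set. We show that strict convexity at the end of the step can be transferred to its starting point. Nonnegative curvature permits such a transfer only from points in the ascent direction. Analytic continuation along the geodesic extends it to the descent direction.

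Section 2 collects the known results that we use. Section 3 contains the construction and the main theorem. Section 4 gives consequences and an example.

## 2 Preliminaries

Manifolds are connected, smooth means $C^\infty$, and analytic means real-analytic. A function is convex, or quasiconvex, if its restriction to every geodesic is. A set is totally convex if it contains every geodesic segment whose ends it contains. An exhaustion is a continuous function with compact sublevel sets. A smooth function is strictly convex if its Hessian is positive definite. Convex functions are locally Lipschitz and have a subgradient at each point.

From now on $M$ is complete, noncompact and analytic, with an analytic metric of nonnegative sectional curvature. The first three theorems do not need analyticity.

**Theorem 1** *(Law of cosines) If $v,w\in T_xM$ and $t\mapsto\exp_x(tv)$ is minimal on $[0,1]$, then $d(\exp_xv,\exp_xw)\le\|v-w\|$.*

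Let $b$ be the supremum of the Busemann functions $\lim_{t\to\infty}(t-d(\cdot,\gamma(t)))$ over the rays $\gamma$ from a fixed point. Let $Z$ be its set of minimizers.

**Theorem 2** *(Cheeger and Gromoll, 1972)*

*(a) The function $b$ is a 1-Lipschitz convex exhaustion, and $\max\{b(y):d(x,y)\le1\}=b(x)+1$ for every $x$.*

*(b) The set $Z$ is the closure of a convex totally geodesic submanifold $Z^\circ$ of dimension less than $n$. It contains a soul $S$, which is a compact totally convex submanifold without boundary.*

*(c) The inclusion of a compact totally convex submanifold without boundary in a complete manifold of nonnegative curvature is a homotopy equivalence.*

*(d) If $C\subset M$ is compact and totally convex with nonempty interior, then $-d(\cdot,\partial C)$ is convex on $C$.*

Put $m=\dim S$. Let $\nu S$ be the normal bundle of $S$ and $E:\nu S\to M$ the normal exponential map.

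**Theorem 3** *(Perelman, 1994; Wilking, 2007)*

*(a) There is a smooth Riemannian submersion $\pi:M\to S$ such that $\pi\circ E$ is the bundle projection. The map $E$ sends parallel normal fields along curves of $S$ to horizontal curves.*

*(b) The points reached from a given point by piecewise smooth horizontal curves form an immersed submanifold, called its dual leaf. The dual leaves form a singular Riemannian foliation. In particular, a geodesic normal to one leaf is normal to every leaf it meets.*

*(c) Let $c:\mathbb R\to M$ be a geodesic. Let $\mathcal J$ be an $(n-1)$-dimensional space of Jacobi fields normal to $c$, with $\langle J_1',J_2\rangle=\langle J_1,J_2'\rangle$ on $\mathcal J$. Then $\mathcal J$ is the direct sum of the span of its fields that vanish somewhere and the subspace of its parallel fields.*

We write $\mathcal H$ and $\mathcal V$ for the horizontal and vertical distributions, $v^{\mathcal V}$ for the vertical part of $v$, and $M_s=\pi^{-1}(s)$. Lifting a curve $\gamma$ of $S$ horizontally gives a diffeomorphism $h_\gamma$ between the fibres over its ends. By Theorem 3(a), $h_\gamma\circ E=E\circ P_\gamma$, where $P_\gamma$ is parallel transport in $\nu S$.

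A set is *saturated* if it is a union of leaves. A function is *basic* if it is constant on leaves. Each horizontal geodesic lies in a compact set $E(\{\|\xi\|=R\})$. Hence convex functions on $M$ are constant on horizontal geodesics and, being locally Lipschitz, are basic. In particular $Z$ is saturated, and the Hessian of a smooth convex function has rank at most $n-m$. When $m=0$, every set is saturated, every function is basic and every vector is vertical.

Call a map $\Theta:X\to Y$ *compactly onto* if each compact subset of $Y$ lies in the image of a compact set. Both $E$ and its restrictions $\nu_sS\to M_s$ have this property.

**Theorem 4** *(Analytic tools)*

*(a) (Hermann, 1960) A totally geodesic submanifold of a complete analytic Riemannian manifold extends to a complete immersed totally geodesic submanifold of the same dimension.*

*(b) (Glaeser, 1963; Bierstone and Milman, 1982) If $\Theta:X\to Y$ is a compactly onto analytic map of analytic manifolds, then $\{u\circ\Theta:u\in C^\infty(Y)\}$ is closed in $C^\infty(X)$.*

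*(c) (Tamm, 1981) A smooth map with subanalytic graph is analytic.*

*(d) (Whitney, Grauert and Morrey; see Hirsch, 1976) On an analytic manifold, analytic functions are dense among smooth functions in the strong $C^2$ topology.*

Let $\Theta$ be as in (b). By the open mapping theorem, $u\mapsto u\circ\Theta$ is a homeomorphism onto its image. Moreover, if $u$ is smooth and $u\circ\Theta$ is analytic, then $u$ is analytic by (c). Indeed, its graph agrees locally with the image of a compact subanalytic set under $(\Theta,u\circ\Theta)$. In particular $\pi$ is analytic, and so are its fibres and $\mathcal H$.

## 3 The smoothing method

We begin with a form of the flats found by Wilking (2007). We include its derivation from Theorem 3.

**Lemma 1** *Let $\xi\in T_xM$ be normal to the leaf through $x$.*

*(a) We have $\nabla_\xi X=0$ for every horizontal lift $X$ of a vector field on $S$. The geodesic $t\mapsto\exp_x(t\xi)$ lies in a fibre, and $\mathcal H$ and $\mathcal V$ are parallel along it.*

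*(b) For each curve $\gamma$ of $S$ starting at $\pi(x)$, we have $h_\gamma(\exp_x\xi)=\exp\xi'$, where $\xi'$ is the parallel transport of $\xi$ along the horizontal lift of $\gamma$.*

*Consequently, the distance to a closed saturated set is basic.*

Proof:
Part (a). We may assume $\|X(x)\|=1$. Let $c$ be the geodesic with velocity $X(x)$. Let $\mathcal J$ consist of the fields of variations of $c$ by unit speed horizontal geodesics starting on the fibre of $x$. Theorem 3(c) applies to $\mathcal J$.

If $J\in\mathcal J$ vanishes at $t_0$, then $J'(t_0)$ is horizontal. So $J$ comes from horizontal geodesics through $c(t_0)$ and is everywhere tangent to the leaf. If $Q\in\mathcal J$ is parallel, then $\langle Q,J\rangle'=\langle Q,J'\rangle=\langle Q',J\rangle=0$ for all $J\in\mathcal J$. In particular, the two summands in Theorem 3(c) are pointwise orthogonal.

Let $h_t$ be the holonomy along $\pi\circ c|_{[0,t]}$, and put $W(t)=dh_t(\xi)$. Decompose $W\in\mathcal J$ as $Y+Q$, with $Y$ in the first summand and $Q$ parallel. Then $\|Y(0)\|^2=\langle Y(0),\xi\rangle=0$, so $\nabla_\xi X=W'(0)=Y'(0)$ is horizontal. For any other lift $X_1$, O'Neill's formula gives

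$$\langle\nabla_\xi X,X_1\rangle=-\tfrac12\langle\xi,[X,X_1]\rangle=0,$$

because the bracket is tangent to the leaf. Thus $\nabla_\xi X=0$, $Y=0$, and $W$ is parallel. The remaining assertions of (a) follow from Theorem 3(b).

Part (b). Holonomy preserves leaves, and $W$ has constant inner product with each field $dh_t(\eta)$. Hence $W$ stays normal to the leaf.

On the surface $(s,t)\mapsto h_t(\exp_x s\xi)$, the field $\partial_s$ is, by the above, a parallel Jacobi field in $t$. So $R(\partial_s,\partial_t)\partial_t=0$. As the curvature is nonnegative, also $R(\partial_t,\partial_s)\partial_s=0$. Therefore $\nabla_t\nabla_s\partial_s=0$, and all the $s$-curves are geodesics. This proves (b) for geodesics, then for broken geodesics, and then for all curves by approximation.

Finally, a minimal segment from a closed saturated set is normal to the leaf at its foot. By (b), holonomy does not increase the distance to the set. Reversing $\gamma$ gives equality. ■

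**Lemma 2** *If $u$ is smooth and basic, then for every tangent vector $v$ at a point of $M_s$,*

$$\operatorname{Hess}u(v,v)=\operatorname{Hess}u(v^{\mathcal V},v^{\mathcal V})=\operatorname{Hess}(u|_{M_s})(v^{\mathcal V},v^{\mathcal V}). \tag{2}$$

Proof:
Since $u$ is constant on horizontal geodesics, its Hessian vanishes on $\mathcal H\times\mathcal H$. The vector $\xi=\operatorname{grad}u$ is normal to the leaf. For a vertical vector $W$ and a lift $X$, the symmetry of the second fundamental form of the fibre and Lemma 1 give

$$\operatorname{Hess}u(W,X)=-\langle\xi,\nabla_WX\rangle=-\langle W,\nabla_\xi X\rangle=0.$$

The second equality in (2) holds because $\xi$ is tangent to the fibre. ■

We call a smooth basic function *positive* on a set if, at each point of the set, its Hessian is positive definite on $\mathcal V$. By (2), the Hessian is then positive semidefinite with kernel $\mathcal H$. Unlike convexity, positivity is an open condition among basic functions.

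Fix $s_0\in S$ and write $M_0=M_{s_0}$. Let $\mathcal P$ be the closure of the set of parallel transports $P_\gamma:\nu_{s_0}S\to\nu_sS$, $s\in S$. It is compact, and its part over $s_0$ is a compact group $G$.

**Lemma 3** *(a) For each $a\in\mathcal P$ over $s$ there is a diffeomorphism $h_a:M_0\to M_s$ with $h_a\circ E=E\circ a$. It depends continuously on $a$ in the $C^\infty$ topology.*

*(b) Let $\mu_a$ be the pullback by $h_a$ of the metric of $M_s$, and let $A$ be closed and saturated. Let $u$ be analytic on $M_0$, with positive definite Hessian on $A\cap M_0$ for every $\mu_a$. Then the Haar average $\bar u=\int_Gu\circ h_g\,dg$ extends to an analytic basic function on $M$ that is positive on $A$.*

Proof:
Part (a). Embed $M$ in a Euclidean space. If $P_{\gamma_i}\to a$, then $h_{\gamma_i}\circ E\to E\circ a$ in $C^\infty$ on $\nu_{s_0}S$. By Theorem 4(b), $h_{\gamma_i}$ converges in $C^\infty$ to a map $h_a$ with $h_a\circ E=E\circ a$. Continuity in $a$ follows in the same way. Surjectivity of $E$ gives $h_{ag}=h_a\circ h_g$ for $g\in G$. Each $a$ has the form $P_\gamma g$, so $h_a$ is a diffeomorphism.

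Part (b). By (a), $\bar u$ is smooth. The function $\bar u\circ E=\int_Gu\circ E\circ g\,dg$ is analytic, so $\bar u$ is analytic. It is $G$-invariant and therefore has a unique basic extension. The extension is analytic because holonomy along geodesics of $S$ gives analytic local trivializations of $\pi$.

The map $h_g$ is an isometry from $\mu_{ag}$ to $\mu_a$ and preserves $A\cap M_0$. So each $u\circ h_g$ satisfies the Hessian hypothesis, and hence $\bar u$ does too. Now apply (2). ■

**Lemma 4** *Let $F$ be continuous and basic on an open saturated set $U$. Suppose that, for some $c>0$, at each $x\in U$ there is $\xi\in T_xM$ with*

$$F(\exp_xv)\ge F(x)+\langle\xi,v\rangle+c\|v^{\mathcal V}\|^2-o(\|v\|^2). \tag{3}$$

*Then, for every compact saturated $A\subset U$ and every $\epsilon>0$, there is an analytic basic function $u$ on $M$ that is positive on $A$ and satisfies $|u-F|<\epsilon$ on $A$.*

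Proof:
A continuous function of one variable with nonnegative lower symmetric second derivative is convex. So (3) makes $F$ convex, and the vectors $\xi$ are locally bounded. They are vertical because $F$ is basic.

Geodesics of a fibre have horizontal acceleration. Hence (3) shows that $F$ has second derivative at least $2c$ along those of unit speed. Near $A\cap M_0$ we have $F\circ h_a=F$, so the same bound holds there for every metric $\mu_a$.

Take compactly supported vector fields $Y_1,\dots,Y_l$ on $M_0$ that span the tangent spaces near $A\cap M_0$. For $z\in\mathbb R^l$, let $T_z$ be the composition of their flows for the times $z_1,\dots,z_l$. Near $A\cap M_0$, the map $T_z$ sends unit speed $\mu_a$-geodesics to curves whose speed tends to $1$ and whose acceleration tends to $0$ as $z\to0$. By Lemma 3(a), this is uniform in $a$. So, for small $z$, the function $F\circ T_z$ has second derivative at least $c$ along these geodesics.

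The same is then true of

$$u_0=\int F\circ T_z\,\kappa(z)\,dz,$$

where $\kappa$ is a smooth probability density supported near $0$. Near $A\cap M_0$, this function is smooth because $z\mapsto T_z(x)$ is a submersion, and it is as close to $F$ as we wish. Approximate it in $C^2$ by an analytic function on $M_0$ and apply Lemma 3(b). Averaging does not increase the error, since $F$ is $G$-invariant. ■

The next lemma is a standard duality argument from the theory of optimal recovery.

**Lemma 5** *Let $\delta>0$, and let $\Omega\subset\mathbb C$ be a convex open set containing $[-\delta,1]$. Let $\mathcal B$ be the set of holomorphic functions on $\Omega$ that are real on the real axis and bounded by a given constant. For every $\epsilon>0$ and every sufficiently large integer $p$, there are real numbers $a_1,\dots,a_p$ such that*

$$\Big|q(-\delta)-\sum_{i=1}^pa_i\,q(i/p)\Big|\le\epsilon\quad\text{for all }q\in\mathcal B.$$

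Proof:
By Montel's theorem, the set $\{(q(1/p),\dots,q(1),q(-\delta)):q\in\mathcal B\}$ is compact. It is also convex and symmetric. For large $p$ it does not contain $(0,\dots,0,\epsilon)$. Otherwise a limit function would vanish on $[0,1]$ but not at $-\delta$.

Separation gives numbers $a_0,\dots,a_p$ with $a_0q(-\delta)-\sum_{i\ge1}a_iq(i/p)<a_0\epsilon$ on $\mathcal B$. Taking $q=0$ shows that $a_0>0$. Divide by $a_0$ and use the symmetry. ■

We now introduce the ascent directions

$$D_x=\{w\in T_xM:\ \|w\|=1,\ b(\exp_xw)=b(x)+1\}.$$

By Theorem 2(a) these sets are nonempty, and their union is closed in $TM$. The following estimate is the descent inequality in Lemma 1 of Souza et al, applied to $b$.

**Lemma 6** *Every $w\in D_x$ is normal to the leaf through $x$. For $z\in Z$ and $\delta>0$,*

$$d^2(\exp_x(-\delta w),z)\le d^2(x,z)+\delta^2-2\delta\,(b(x)-\min b). \tag{4}$$

Proof:
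By Theorem 1 and the Lipschitz bound,

$$b(\exp_xtv)\ge b(x)+1-\|w-tv\|=b(x)+t\langle w,v\rangle+O(t^2).$$

So $w$ is a subgradient of $b$. It is normal to the leaf because $b$ is basic. If $v$ gives a minimal segment from $x$ to $z$, then $\langle w,v\rangle\le\min b-b(x)$. Theorem 1 bounds the left side of (4) by $\|v+\delta w\|^2$, which gives the result. ■

Call a compact saturated set *admissible* if some analytic basic function on $M$ is positive on it. The main step of the proof is the following.

**Proposition 1** *Let $A$ be compact and saturated, let $\delta>0$, and let $\varphi$ be analytic and basic on $M$. If $\varphi$ is positive at $\exp_x(-\delta w)$ for all $x\in A$ and $w\in D_x$, then $A$ is admissible.*

Proof:
By compactness, the hypothesis also holds on $A'=\{d(\cdot,A)\le\eta\}$ for some $\eta>0$. This set is saturated by Lemma 1. Put $K=\{d(\cdot,A')\le2\}$.

*Extrapolation.* Take $x\in A'$, $w\in D_x$ and a vertical unit vector $v$ at $x$. Let $V(t)$ be the parallel transport of $v$ along $\exp_x(tw)$, and put

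$$q(t)=\operatorname{Hess}\varphi(V(t),V(t)).$$

By Lemmas 6 and 1, $V(t)$ is vertical for all real $t$. Hence $q(-\delta)\ge4c$ for some $c>0$ independent of $(x,w,v)$.

The function $q$ is jointly analytic in $(x,w,v,t)$, and $(x,w,v)$ ranges over a compact set. So all these functions belong to one class $\mathcal B$ as in Lemma 5. We obtain $p$ and $a_1,\dots,a_p$, independent of $(x,w,v)$, such that

$$\sum_{i=1}^pa_i\operatorname{Hess}\varphi\big(V(i/p),V(i/p)\big)\ge3c. \tag{5}$$

We take $p$ so large that $2/p$ is less than the injectivity radius on $K$.

*A value function.* For $y_0=x\in A'$, $y=(y_1,\dots,y_p)\in K^p$ and $\Lambda>0$, define

$$B(x,y)=b(y_p)-\frac p2\sum_{i=1}^pd^2(y_{i-1},y_i),\qquad F(x)=\max_{y\in K^p}\Big\{\Lambda B(x,y)+\sum_{i=1}^pa_i\varphi(y_i)\Big\}.$$

The function $F$ is continuous. With $L=\sum_i d(y_{i-1},y_i)$, we have

$$B(x,y)\le b(x)+L-\tfrac12L^2\le b(x)+\tfrac12.$$

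Equality holds throughout exactly when $y_i=\exp_x(iw/p)$ for all $i$ and some $w\in D_x$.

The term containing $\varphi$ is bounded. So, as $\Lambda\to\infty$, the pairs $(x,y)$ with $y$ a maximizer approach the compact set of these equality configurations, uniformly in $x\in A'$. Fix $\Lambda$ so large that every maximizer has the following three properties. It lies in the interior of $K^p$. Its consecutive points are distinct and at distance less than $2/p$. Finally, by (5) and continuity,

$$\sum_{i=1}^pa_i\operatorname{Hess}\varphi(V_i,V_i)\ge2c\,\|v^{\mathcal V}\|^2 \tag{6}$$

for all vertical $v\in T_xM$. Here $V_0=v$, and $V_i$ is the parallel transport of $v$ to $y_i$ along the broken geodesic $y_0y_1\dots y_p$.

*The maximizing path is normal to the leaves.* Move $y_p$ within its leaf. The values of $b$ and $\varphi$ do not change, so the last segment is normal to that leaf. By Theorem 3(b), it is also normal to the leaf of $y_{p-1}$. Moving $y_{p-1}$ within its leaf now shows that the preceding segment is normal, and so on. By Lemma 1, parallel transport along the whole path preserves $\mathcal H$ and $\mathcal V$. By (2), inequality (6) therefore holds for every $v\in T_xM$.

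*A lower support function.* Fix $x$ with $d(x,A)<\eta$ and a maximizer $y$. To estimate $F(\exp_xv)$ for small $v$, use the points $\exp_{y_i}V_i$.

Let $\sigma:[0,1]\to M$ be one segment of the path and $V$ the parallel field along it. The first variation of energy along $V$ vanishes. The second variation formula gives

$$d^2(\exp V_{i-1},\exp V_i)\le d^2(y_{i-1},y_i)-\int_0^1\langle R(V,\sigma')\sigma',V\rangle\,dt+O(\|v\|^3),$$

and the integral is nonnegative. Convexity bounds $b(\exp V_p)$ below by $b(y_p)$ plus a linear function of $v$. Taylor's formula for $\varphi$ and (6) now give (3).

So $F$ is convex on the saturated set $\{d(\cdot,A)<\eta\}$. Being bounded, it is constant on horizontal geodesics, and hence basic. Lemma 4 completes the proof. ■

**Remark 1** The use of parallel variations and lower support functions goes back to Cheeger and Gromoll (1972) and Wu (1979). The new ingredient is the sum $\sum a_i\varphi(y_i)$, whose coefficients may have both signs. It samples $\varphi$ only on the ascending side of $x$, but it reproduces the Hessian of $\varphi$ on the descending side.

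**Proposition 2** *Suppose that $Z$ is admissible. Let $F$ be convex and basic on an open saturated set $U$, let $A\subset U$ be compact and saturated, and let $\epsilon>0$. Then some analytic basic function $u$ on $M$ is positive on $A$ and satisfies $|u-F|<\epsilon$ on $A$.*

Proof:
Since positivity is open, $\{d(\cdot,Z)\le r\}$ is admissible for some $r>0$. Choose $0<\delta\le r/2$ such that $b(x)-\min b\ge\delta$ whenever $d(x,Z)\ge r/2$. Define the compact saturated sets

$$A_k=\{x:\ d^2(x,Z)\le r^2+k\delta^2\}.$$

Let $x\in A_{k+1}$ and $w\in D_x$. If $d(x,Z)\le r/2$, then $\exp_x(-\delta w)\in A_0$. Otherwise, by (4), the step reduces $d^2(\cdot,Z)$ by at least $\delta^2$. In both cases $\exp_x(-\delta w)\in A_k$. By Proposition 1 and induction, every $A_k$ is admissible.

We can therefore choose an analytic basic $\varphi$ that is positive on a compact set $\{d(\cdot,A)\le\eta\}\subset U$. For each $t>0$, the function $F+t\varphi$ satisfies (3) on $\{d(\cdot,A)<\eta\}$, by (2). Take $t$ small and apply Lemma 4. ■

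**Proposition 3** *Suppose that every complete noncompact analytic manifold of nonnegative curvature and dimension less than $n$ has a smooth convex function whose Hessian has nullity everywhere equal to the dimension of its soul. Then $Z$ is admissible.*

Proof:
By Theorem 4(a), $Z^\circ$ extends to a totally geodesic isometric immersion $\iota:N\to M$ with $N$ complete. The manifold $N$ is analytic and nonnegatively curved, and $\dim N<n$.

Since $Z^\circ$ is convex, its inclusion in $N$ is 1-Lipschitz, and so extends to $Z$. The immersion $\iota$ is injective on this compact copy of $Z$. It therefore embeds $N_0=\{d_N(\cdot,Z)<\eta\}$ for small $\eta$, and we identify $N_0$ with its image.

A geodesic of $N$ with ends in $S$ is mapped by $\iota$ into $S$. So it starts tangent to $S$ and stays in $S$. Thus $S$ is totally convex in $N$. By Theorem 2(c), $S$ is homotopy equivalent to a soul of $N$, or to $N$ itself if $N$ is compact. Homotopy equivalent closed manifolds have the same dimension. Hence $N$ has a smooth convex function $\varphi_0$ whose Hessian has nullity $m$ everywhere. If $N$ is compact, we take $\varphi_0=0$.

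Each point of $N_0$ has the form $\exp_z\xi$, where $z$ is a nearest point of $Z$ in $N$ and $\xi\in T_zN$ is normal to the leaf of $z$. Horizontal curves from $z$ stay in $Z$, and parallel transport along them preserves $TN$. By Lemma 1(b), $N_0$ is saturated, and each of its leaves lies in a compact subset of $N_0$. It follows that $\varphi_0$ is basic on $N_0$. By dimension, the kernel of its Hessian there is exactly $\mathcal H$.

Near $Z$, use tubular coordinates to define

$$\varphi(\exp_y\zeta)=\varphi_0(y)+\|\zeta\|^2,\qquad y\in N_0,\quad\zeta\perp T_yN_0.$$

This function is basic by Lemma 1(b). Since $N_0$ is totally geodesic, the Hessian of $\varphi$ along $N_0$ is the orthogonal sum of $\operatorname{Hess}\varphi_0$ and twice the normal metric. So $\varphi$ is positive on a closed tube around $Z$, and satisfies (3) inside it. Apply Lemma 4. ■

We can now prove the main result.

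**Theorem 5** *Let $M$ be a complete noncompact analytic Riemannian manifold of dimension $n$ and nonnegative sectional curvature, with a soul of dimension $m$.*

*(a) $M$ has an analytic convex exhaustion whose Hessian has kernel $\mathcal H$, and thus rank $n-m$, at every point.*

*(b) Every convex exhaustion of $M$ is a uniform limit of such functions.*

*(c) Every convex function on $M$ is a locally uniform limit of such functions.*

Proof:
We use induction on $n$. For $n=1$ the hypothesis of Proposition 3 is vacuous, and for larger $n$ it follows from (a) in lower dimensions. So $Z$ is admissible and Proposition 2 applies.

We prove (b), which gives (a) on taking $f=b$. Let $f$ be a convex exhaustion with $\min f=0$, and let $0<\epsilon<1$. For $k=0,1,\dots$, let $\ell_k$ be the tangent line of $t+\epsilon e^{-t}$ at $t=k$. These lines are increasing, and

$$\ell_k(k)>\ell_{k+1}(k),\qquad\ell_k(k+1)<\ell_{k+1}(k+1),$$

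$$t\le\max\{\ell_k(t),\ell_{k+1}(t)\}\le t+\epsilon\quad\text{for }t\in[k,k+1].$$

By Proposition 2, approximate the convex function $\ell_k\circ f$ on $\{f\le k+1\}$ by an analytic basic function $u_k$ that is positive there. Take the errors less than $\epsilon$, and so small that $u_k>u_{k+1}$ on $\{f=k\}$ and $u_k<u_{k+1}$ on $\{f=k+1\}$.

We glue by regularized maxima, as in Azagra (2013). On $\{k\le f\le k+1\}$ put

$$u=\tfrac12\big(u_k+u_{k+1}+\omega_k(u_k-u_{k+1})\big),$$

where $\omega_k$ is smooth, even and convex, and equals $|t|$ outside a small interval. If these intervals are small enough, then $u=u_k$ near $\{f=k\}$ and $|u-f|\le3\epsilon$. So $u$ is smooth and basic. Its Hessian dominates a convex combination of those of $u_k$ and $u_{k+1}$, so $u$ is positive on $M$.

Since $\mathcal P$ is compact, having positive definite Hessian for every $\mu_a$ is an open condition in the strong $C^2$ topology on $M_0$. Apply Theorem 4(d) to $u|_{M_0}$, and then Lemma 3(b) with $A=M$. We get an analytic basic function that is positive on $M$ and within $4\epsilon$ of $f$. It is an exhaustion, and by (2) it is convex with Hessian kernel $\mathcal H$.

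For (c), let $f$ be convex. Then $\max\{f,b-t\}$ is a convex exhaustion, and for large $t$ it equals $f$ on any given compact set. Apply (b). ■

## 4 Consequences and an example

Throughout the corollaries, $M$ is as in Theorem 5. The first one shows that the smooth objectives in problem (1) are dense among the continuous ones.

**Corollary 1** *Every continuous quasiconvex function on $M$ is a locally uniform limit of smooth quasiconvex exhaustions.*

Proof:
As above, we may assume that $f$ is an exhaustion with $\min f=0$.

We first show that $f$ is basic. The geodesic flow of $S$, together with parallel transport of normal vectors of a fixed length, preserves a smooth finite measure. So the orbits that are recurrent in both time directions are dense. Along the corresponding horizontal geodesics, each value of $f$ is approached at arbitrarily large positive and negative times. Quasiconvexity forces $f$ to be constant on them. By continuity, $f$ is constant on all horizontal geodesics, and hence on all horizontal curves.

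Fix $\epsilon>0$ and put $C_i=\{f\le i\epsilon\}$. For $i\ge1$, the function $\rho=-d(\cdot,\partial C_i)$ is convex on $C_i$ by Theorem 2(d), and is therefore basic there. Put $4\eta=d(C_{i-1},\partial C_i)$. The set $A=\{x\in C_i:\rho(x)\le-\eta\}$ is compact, saturated and totally convex. Proposition 2 gives a smooth function $u$ that is convex on $A$, with $|u-\rho|<\eta/2$ there.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3\eta]$ and to $1$ on $[-2\eta,\infty)$. Put $\chi_i=\chi\circ u$ on $A$ and $\chi_i=1$ elsewhere. Then $\chi_i$ is smooth and quasiconvex. It vanishes on $C_{i-1}$ and equals $1$ outside $C_i$.

For an integer $k\ge0$ and $0\le t<1$, we have $\{\sum_i\chi_i\le k+t\}=\{\chi_{k+1}\le t\}$. Hence the locally finite sum $\epsilon\sum_i\chi_i$ is a smooth quasiconvex exhaustion. It differs from $f$ by at most $\epsilon$. ■

**Corollary 2** *Every harmonic map from a closed Riemannian manifold to $M$ is tangent to $\mathcal H$. In particular, closed minimal submanifolds of $M$ have dimension at most $m$. Moreover, the following are equivalent:*

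*(a) $M$ is contractible;*

*(b) $M$ has an analytic strictly convex exhaustion;*

*(c) $M$ has no nonconstant closed geodesic.*

*They hold if all sectional curvatures are positive at some point.*

Proof:
Let $u$ be as in Theorem 5(a). If $\psi$ is harmonic, then $\Delta(u\circ\psi)=\operatorname{tr}\operatorname{Hess}u(d\psi,d\psi)\ge0$. The integral of this function is zero, so $d\psi$ takes values in $\mathcal H$.

By Theorem 2(c), (a) is equivalent to $m=0$, and so implies (b). Clearly (b) implies (c). If $m>0$, the soul contains a closed geodesic by the Lyusternik–Fet theorem, so (c) implies (a). Positive curvature at one point gives $m=0$, by Perelman (1994). ■

On the approximating functions, the method of Souza et al needs no normal cone condition on its directions. It may therefore use the rotated gradients of their experiment.

**Corollary 3** *Let $u$ be as in Theorem 5(a), and let $\alpha,\beta>0$ and $\theta,\tau\in(0,1)$. Let $x^{k+1}=\exp_{x^k}(\theta_kd^k)$, where*

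$$\langle\operatorname{grad}u(x^k),d^k\rangle\le-\alpha\|\operatorname{grad}u(x^k)\|^2,\qquad\|d^k\|\le\beta\|\operatorname{grad}u(x^k)\|,$$

*and $\theta_k$ is the largest $t\in\{1,\theta,\theta^2,\dots\}$ with $u(\exp_{x^k}(td^k))\le u(x^k)+\tau t\langle\operatorname{grad}u(x^k),d^k\rangle$. Then $\{x^k\}$ converges R-linearly to a minimizer of $u$.*

Proof:
Assume $\min u=0$. On the compact set $C=\{u\le u(x^0)\}$, the Hessian of $u$ on $\mathcal V$ is at least some $\lambda>0$. Each fibre is complete and connected, and contains a minimizer. By (2), along a geodesic of the fibre to that minimizer, we get $\|\operatorname{grad}u\|^2\ge2\lambda u$ on $C$.

All trial segments lie in a fixed compact set, where the Hessian is bounded. Taylor's formula then gives $\theta_k\ge t_*>0$. Thus

$$u(x^k)-u(x^{k+1})\ge\tau\alpha t_*\|\operatorname{grad}u(x^k)\|^2\ge2\lambda\tau\alpha t_*\,u(x^k).$$

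So the values, the gradients and the step lengths decay geometrically. ■

**Example.** Give $\mathbb R^2$ the metric $dr^2+h(r)^2d\vartheta^2$, where $h$ is smooth and concave, $h(r)=r$ near $0$, and $h$ is constant for large $r$. This metric is smooth, complete and nonnegatively curved, and its soul is a point. Large circles are closed geodesics, so there is no strictly convex function. Thus the rank assertion of Theorem 5 and the equivalences of Corollary 2 fail for smooth metrics.

## 5 Final remarks

For complete analytic metrics of nonnegative curvature, we have shown that convex functions can be smoothed, and that the horizontal directions of the soul are the only obstruction to strict convexity.

The approximation is uniform for convex exhaustions. For arbitrary convex functions we have proved only locally uniform approximation. The proof gives no bounds on the derivatives of the approximating functions, and it makes no assertion about smoothing for metrics that are merely smooth.

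## References

Azagra, D. (2013), Global and fine approximation of convex functions, *Proc. London Math. Soc.*, 107, 799-824. arXiv:1201.4760.

Azagra, D. and Ferrera, J. (2006), Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature, *Rev. Mat. Complut.*, 19, 323-345. arXiv:math/0505496.

Bierstone, E. and Milman, P. D. (1982), Composite differentiable functions, *Ann. of Math.*, 116, 541-558.

Cheeger, J. and Gromoll, D. (1972), On the structure of complete manifolds of nonnegative curvature, *Ann. of Math.*, 96, 413-443.

Cruz Neto, J. X., Lima, L. L. and Oliveira, P. R. (1998), Geodesic algorithms in Riemannian geometry, *Balkan J. Geom. Appl.*, 3, 89-100.

Glaeser, G. (1963), Fonctions composées différentiables, *Ann. of Math.*, 77, 193-209.

Greene, R. E. and Wu, H. (1976), $C^\infty$ convex functions and manifolds of positive curvature, *Acta Math.*, 137, 209-245.

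Greene, R. E. and Wu, H. (1979), $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions, *Ann. Sci. École Norm. Sup.*, 12, 47-84.

Hermann, R. (1960), Existence in the large of totally geodesic submanifolds of Riemannian spaces, *Bull. Amer. Math. Soc.*, 66, 59-61.

Hirsch, M. W., *Differential Topology*, Springer, 1976.

Hu, Q. (2026), Scalar curvature growth on nonnegatively curved three-manifolds, arXiv:2609.26717.

Papa Quiroz, E. A., Quispe, E. M. and Oliveira, P. R. (2008), Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341, 467-477.

Perelman, G. (1994), Proof of the soul conjecture of Cheeger and Gromoll, *J. Differential Geom.*, 40, 209-212.

Smith, P. A. N. (1986), Counterexamples to smoothing convex functions, *Canad. Math. Bull.*, 29, 308-313.

Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X., A descent algorithm for quasiconvex optimization over Riemannian manifold, Universidade Federal do Piauí.

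Tamm, M. (1981), Subanalytic sets in the calculus of variation, *Acta Math.*, 146, 167-199.

Wilking, B. (2007), A duality theorem for Riemannian foliations in nonnegative sectional curvature, *Geom. Funct. Anal.*, 17, 1297-1320.

Wu, H. (1979), An elementary method in the study of nonnegative curvature, *Acta Math.*, 142, 57-78.
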